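# Differentially Private Lasso: Near-Linear Sample Size for Every Bounded Design with Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lasso estimates an $s$-sparse vector from any design that satisfies a restricted eigenvalue (RE) condition. Differentially private estimators with comparable rates have required more: an upper eigenvalue bound, and either light-tailed random features or a sample size of order $s^{3/2}$. We show that none of this is necessary. We construct an estimator that is $(\varepsilon,\delta)$-differentially private on all datasets, protects both features and labels, and runs in expected time polynomial in the input size and $1/\delta$. On every fixed design with bounded entries and RE constant $\phi$ at sparsity level $\tilde O(s)$, it needs $\tilde O(s/(\phi\varepsilon))$ records and has $\ell_2$ error

$$\tilde O\Big(\frac{\sigma}{\phi}\sqrt{\frac sn}+\frac{\sigma s}{\phi^{3/2}n\varepsilon}\Big).$$

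No bound on the coefficients or labels is assumed. Up to logarithms, the sample size is optimal, and so is the error for constant $\phi$. The method starts from the nonprivate Lasso and repeatedly halves the influence of every record on it, using noisy copies of its own iterates.

**Keywords:** High-dimensional Statistics; Sparse Linear Regression; Differential Privacy; Restricted Eigenvalue Condition; Compressed Sensing; Minimax Rates

## 1 Introduction

The theory of the Lasso (Tibshirani, 1996) asks little of the design. If the columns are normalized and an RE condition holds with constant $\phi$, an $s$-sparse vector in $\mathbb R^p$ is estimated from $n$ observations with error of order $(\sigma/\phi)\sqrt{s\log p/n}$ (Bickel et al., 2009). The rows need not be random, and the Gram matrix may have very large eigenvalues.

It is natural to ask whether this guarantee survives differential privacy (DP; Dwork et al., 2006). Zhang and Pun (2026) study private Lasso iterations on fixed designs. When only labels are protected, RE suffices for their analysis. When a curator protects whole records, they require a restricted condition number below two, and their bound is informative only for $n>p$. They identify weakening the geometric and boundedness assumptions as an open direction. We show that whole records can be protected under a one-sided RE condition, at an essentially optimal sample size.

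### 1.1 Design Assumptions and Related Works

Table 1 lists the closest results. Throughout, $\tilde O$ hides powers of $\log(np/\delta)$.

**Table 1:** Record-level private sparse regression. Logarithms and eigenvalue constants are omitted.

| Reference | Design | Bound on $\beta^*$ | Sample size for estimation |
|---|---|---|---|
| Talwar et al. (2015) | Fixed, bounded entries | $\ell_1$ | Slow prediction rate only |
| Cai et al. (2021) | Random, bounded entries, two-sided eigenvalue bounds | $\ell_2$ | $s^{3/2}/\varepsilon$ |
| Zhang and Pun (2026, Thm. 15) | Fixed, restricted condition number below 2 | $\ell_2$ | $p\sqrt s/\varepsilon$ |
| Theorem 13 below | Fixed, bounded entries, one-sided RE | None | $s/\varepsilon$ |

*Private iterative methods* clip gradients and select coordinates with noise (Cai et al., 2021; Chang et al., 2026). For sub-Gaussian rows, an error $u$ creates residuals of size about $\|u\|_2$, so the clipping level can be low. For a design that is only bounded, $Xu$ may be carried by about $n/s$ rows, each with residual $\sqrt s\|u\|_2$. Hadamard matrices are an example. Clipping these rows removes the curvature in direction $u$. Keeping them leads to noise of total size $s^{3/2}\|u\|_2/(n\varepsilon)$, which explains the exponent $3/2$.

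*Stability-based methods* test that an estimator is insensitive and then release it (Dwork and Lei, 2009). For the Lasso, this was done under conditions ensuring exact support recovery (Thakurta and Smith, 2013); see Gu and Cai (2026) for recent work on private support recovery. Brown et al. (2024) treat least squares with bounded leverage and $n>p$. General tests based on deletions take superpolynomial time (Ghazi et al., 2023), while Brown et al. (2026) obtain polynomial time for monotone statistics. Testing RE itself is NP-hard (Dobriban and Fan, 2016).

### 1.2 Research Gap and Contributions

To our knowledge, it was not known whether $\tilde O(s)$ records suffice for all bounded RE designs. This was so even with unlimited computation, and even under the restricted isometry property. We prove three results.

1. **Private stable recovery (Theorem 11).** For any noise vector of root mean square at most $\alpha$, a private estimator has error $\tilde O(\alpha/\sqrt\phi)$ from $\tilde O(s/(\phi\varepsilon))$ records.
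2. **The statistical rate (Theorem 13).** For sub-Gaussian noise, the error after $K$ outer iterations is the rate in the abstract plus a residual proportional to $2^{-K}$.
3. **Optimality (Theorem 14).** A standard argument shows that the sample size cannot be improved beyond logarithms. The same holds for the error when $\phi$ is constant.

The main new idea is an iteration that contracts *sensitivity* while the error grows only slowly. A proximal step with a clipped loss forgets its starting point, except in the few directions where clipping has removed curvature. The same convex program also produces a stable basis for those directions. There we overwrite the iterate by a noisy copy that has already been drawn. Conditional on that copy, the influence of each record is halved, so the clipping level and the noise can be halved too.

Section 2 collects the tools. Section 3 gives the algorithms and upper bounds, Section 4 the lower bound, and Section 5 the conclusions.

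## 2 Preliminaries

We take $0<\varepsilon\le1$ and $0<\delta\le1/2$. The letters $C,C_0,C_1$ denote sufficiently large universal constants, and $\ell$ is an integer with

$$\ell\ge C_0\log(np/\delta).$$

We assume exact real arithmetic and exact Gaussian sampling.

### 2.1 Differential Privacy: Definition and Standard Results

**Definition 1** (Differential privacy). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ of size $n$ that differ in one record $(x_i,y_i)$.

**Proposition 1** (Dwork and Roth, 2014).

(a) *Post-processing preserves DP, and privacy parameters add under adaptive composition.*

(b) *For $\varepsilon<1$, an adaptive composition of $T$ mechanisms, each $(\varepsilon_1,0)$-DP with $\varepsilon_1=\varepsilon/(2\sqrt{2T\log(1/\delta)})$, is $(\varepsilon,\delta)$-DP.*

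(c) *Given $N$ scores of sensitivity $\Delta$, the exponential mechanism is $(\varepsilon_1,0)$-DP. With probability at least $1-e^{-\ell}$, it selects a score within $2\Delta(\log N+\ell)/\varepsilon_1$ of the best.*

### 2.2 Sparse Linear Regression and Restricted Eigenvalues

The model is $y=X\beta^*+w$, where $\beta^*$ has support $S^*$ of size at most $s$. The matrix $X$ is deterministic, with rows $x_i^\top$ and entries in $[-1,1]$. Our algorithms clip the entries to this interval, so privacy does not depend on any of these assumptions. Some restriction on the rows is unavoidable, since a column supported on one row cannot be used privately.

**Definition 2** (RE condition). For $\phi\in(0,1]$ and $\bar s>0$, the design satisfies $\mathrm{RE}(\phi,\bar s)$ if

$$\frac1n\|Xu\|_2^2\ge\phi\Big(\|u\|_2^2-\frac{\|u\|_1^2}{\bar s}\Big)\qquad\text{for all }u\in\mathbb R^p.$$

This is the restricted strong convexity form of RE (Negahban et al., 2012). The cone form gives a lower bound on sparse vectors, and so implies Definition 2 through the following known transfer principle (Oliveira, 2016).

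**Lemma 2** (Transfer). *If $\|Xv\|_2^2/n\ge\phi\|v\|_2^2$ for all $k$-sparse $v$, with $k\ge2$, then $\mathrm{RE}(\phi,\phi(k-1))$ holds.*

*Proof.* Let $\|u\|_1=1$. Let $v$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|$. The matrix $M=X^\top X/n-\phi I_p$ has diagonal entries at most one. Hence $0\le\mathbb Ev^\top Mv\le(1-1/k)u^\top Mu+1/k$. □

**Lemma 3** (Gaussian seminorms). *Let $M(\omega)$ be a piecewise continuous family of matrices on a compact interval, and let $g$ be standard Gaussian. With probability at least $1-e^{-\ell}$,*

$$\int\|M(\omega)g\|_2\,d\omega\le2\sqrt\ell\int\|M(\omega)\|_F\,d\omega.$$

*Proof.* The mean and the Lipschitz constant of the left side are both at most $\int\|M\|_F$. Apply Gaussian concentration and $1+\sqrt{2\ell}\le2\sqrt\ell$. □

RE survives random sampling of rows. Results of this kind are due to Rudelson and Vershynin (2008) and Haviv and Regev (2017). We prove the one-sided version that we need.

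**Lemma 4** (Sampling). *Let $I\subseteq[n]$ contain each index independently with probability $m/n$. With probability at least $1-e^{-\ell}$, for all $u\in\mathbb R^p$ and $i_0\in[n]$,*

$$\frac1m\sum_{i\in I\setminus\{i_0\}}(x_i^\top u)^2\ge\frac{\|Xu\|_2^2}{96n}-\frac{5\ell^3}{m}\|u\|_1^2.$$

*Proof.* Assume $\|u\|_1=1$ and put $z_i=|x_i^\top u|\le1$. For $\zeta\in\{2^{-1},\dots,2^{-\ell}\}$, let $\mathcal N_\zeta$ be the set of averages of $\lceil2\ell/\zeta^2\rceil$ signed basis vectors. Then $\log|\mathcal N_\zeta|\le3\ell^2/\zeta^2$. By Hoeffding's inequality for the random average used in Lemma 2, some $u'\in\mathcal N_\zeta$ has $\|X(u-u')\|_\infty\le\zeta$.

For a fixed $G\subseteq[n]$ we have $\mathbb Ee^{-|G\cap I|}\le e^{-m|G|/(2n)}$. Thus

$$|G\cap I|\ge\frac{m|G|}{2n}-\frac{5\ell^2}{\zeta^2}$$

except with probability $e^{-5\ell^2/\zeta^2}$. Apply this to all sets $G=\{i:|x_i^\top u'|\ge2\zeta\}$ with $u'\in\mathcal N_\zeta$. With probability at least $1-e^{-\ell}$, for all $u$ and $\zeta$,

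$$\#\{i\in I:z_i\ge\zeta\}\ge\frac m{2n}\#\{i:z_i\ge3\zeta\}-\frac{5\ell^2}{\zeta^2}.$$

Multiply by $\zeta^2$ and sum over $\zeta$. For $z\in[0,1]$,

$$\sum_\zeta\zeta^2\mathbf 1\{z\ge\zeta\}\le\frac43z^2,\qquad\sum_\zeta\zeta^2\mathbf 1\{z\ge3\zeta\}\ge\frac{z^2}{36}-4^{-\ell}.$$

This gives $\sum_{i\in I}z_i^2\ge\frac m{96n}\|Xu\|_2^2-\frac34(5\ell^3+1)$. Removing one row costs at most one. □

## 3 Algorithms and Theories

The estimator has three layers. Algorithm 1 makes the Lasso insensitive to deleting a record, on well-behaved data. Algorithm 2 turns this into DP on all data. Algorithm 3 combines it with private denoising of the labels to reach the statistical rate.

### 3.1 Annealed Release of the Lasso

Fix a noise bound $\alpha>0$ and a nominal subsample size $m$. Set

$$\Lambda=64\ell,\qquad D=49s\ell^2,\qquad\gamma=\frac{\phi}{768\Lambda^2},\qquad\rho=\frac{5\alpha}{\sqrt\gamma},\qquad\tau=\frac\rho{\sqrt s}.$$

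At level $k$, the sensitivity bound, clipping level, noise scale and filter scale are, respectively,

$$d_k=2^{-k}\rho,\qquad t_k=\frac{m\gamma d_k}{2\sqrt D},\qquad\nu_k=18\ell^2d_k,\qquad\chi_k=\frac{t_k}{\Lambda\sqrt{m\gamma}}.$$

In this subsection we assume $m\ge Cs\ell^{13}/\phi$, which ensures

$$\chi_k\ge108\,\ell^{3/2}\nu_k,\qquad m\gamma\ge2D\ell^3.\tag{1}$$

The loss and the penalty are both built from one smoothed norm. For $\theta>0$ and a vector $u$, write $c=\sqrt{\theta^2+\|u\|_2^2}$ and define

$$f(c)=\frac{c^{1/\ell}}{1+c^{1/\ell}},\qquad h_\theta(u)=\int_0^cf(z)\,dz,\qquad\kappa_\theta(u)=\frac{f(c)}c.$$

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Record $i$ has the loss

$$B_i(u)=h_1(e_i+u)-h_1(e_i)-\langle\nabla h_1(e_i),u\rangle.$$

The optimization variable is a matrix $Z=[\beta\ \ V]\in\mathbb R^{p\times(n+1)}$ with rows $Z_j$. Column $0$ is the coefficient vector, and $V$ has one column per record. For an index set $I$, a center $\mu\in\mathbb R^p$ and weights $\omega_i\in[0,1]$, put

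$$F(Z)=\frac{t^2}m\sum_{i\in I}\omega_iB_i\Big(\frac{Z^\top x_i-y_ie_0}t\Big)+\gamma\tau^2\sum_{j=1}^ph_{1/p}(Z_j/\tau)+\frac\gamma2\|Z-\mu e_0^\top\|_F^2.\tag{2}$$

The shift by $e_i$ pushes column $i$ of $V$ along $x_i$ to the extent that record $i$ is clipped. Thus $V$ records the directions in which curvature has been lost. The following matrix suppresses those directions:

$$Q_k(V)=(I_p+VV^\top/\chi_k^2)^{-1}.$$

---

**Algorithm 1** Annealed release on an index set $I$

1. By a fixed deterministic polynomial-time method, find $\mu_0$ that minimizes the Lasso objective $\frac1{2m}\sum_{i\in I}(y_i-x_i^\top\beta)^2+\gamma\tau\|\beta\|_1$ to within $\gamma\rho^2$.
2. For $k=0,\dots,\ell-1$:
   - Form (2) with $\mu=\mu_k$, $t=t_k$ and all $\omega_i=1$. Starting at $\mu_ke_0^\top$, take $6np\ell$ gradient steps of size $1/(3np\gamma)$. Call the result $\hat Z_k=[\hat\beta_k\ \ \hat V_k]$.
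   - Draw $v_k=\hat\beta_k+\nu_kg_k$, where $g_k\sim\mathcal N(0,I_p)$.
   - Set $\mu_{k+1}=v_k-Q_k(\hat V_k)(v_k-\hat\beta_k)$.
3. Return the transcript $v=(v_0,\dots,v_{\ell-1})$.

---

Each $\hat\beta_k$ is a deterministic function of $v_0,\dots,v_{k-1}$ and the records in $I$. The density $P_I(v)$ of the transcript is therefore a product of Gaussian densities. It can be evaluated at any $v$ by *replaying* the algorithm with that $v$ in place of its own draws.

#### 3.1.1 Main Upper Bound

We call $I$ *regular* if

$$\frac1{2m}\sum_{i\in I}w_i^2\le\gamma\rho^2,\tag{3}$$

and, for all $u\in\mathbb R^p$ and $i_0\in[n]$,

$$\frac1{8m}\sum_{i\in I\setminus\{i_0\}}(x_i^\top u)^2+\frac\gamma D\|u\|_1^2\ge\gamma\Lambda^2\|u\|_2^2.\tag{4}$$

Fix a regular set $I$ and an index $i_0$. Write $I'=I\setminus\{i_0\}$ and $Z^*=\beta^*e_0^\top$. We begin with the smoothed norm and the starting point.

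**Lemma 5** (Smoothed norm). *We have $\nabla h_\theta(u)=\kappa_\theta(u)u$, $\|\nabla h_\theta(u)\|_2\le1$, and*

$$\frac{1-f(c)}\ell\,\kappa_\theta(u)I_{n+1}\preceq\nabla^2h_\theta(u)\preceq\kappa_\theta(u)I_{n+1}.$$

*Consequently $B_i$ is convex, $0\le B_i(u)\le\|u\|_2^2/2$, and $\|\nabla B_i(u)\|_2\le2$. Moreover, $\hat Z_k$ is within $d_k/16$ of the minimizer of $F$ in Frobenius norm.*

*Proof.* Regard $\kappa=f(c)/c$ as a function of $c$. The Hessian is $\kappa I_{n+1}+\kappa'uu^\top/c$, and $c\kappa'=\kappa\{(1-f)/\ell-1\}\le0$. This proves the claims about $h_\theta$. Those about $B_i$ follow because $\kappa_1\le1$.

The function $F$ is $\gamma$-strongly convex, with smoothness constant at most $np/m+\gamma(p+1)\le3np\gamma$. Its gradient at the starting point has norm at most

$$2t_kn\sqrt p/m+\gamma\tau\sqrt p\le\gamma d_k\sqrt p\,(n+2^\ell).$$

The final distance to the minimizer is therefore at most $e^{-2\ell}d_k\sqrt p\,(n+2^\ell)\le d_k/16$. □

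We will also use that $f(c)\ge1/4$ for $c\ge e^{-\ell}$, and that $1-f(c)\ge1/4$ for $c\le e^\ell$.

**Lemma 6** (Initialization). *On both $I$ and $I'$, Step 1 gives $\|\mu_0-\beta^*\|_2\le\rho/2$.*

*Proof.* Put $u=\mu_0-\beta^*$ and compare the objective values at $\mu_0$ and $\beta^*$. Use $(a-b)^2\ge a^2/2-b^2$, condition (3), and $\|\beta^*\|_1-\|\mu_0\|_1\le2\sqrt s\|u\|_2-\|u\|_1$. Summing over the set in question, we obtain

$$\frac1{4m}\sum_i(x_i^\top u)^2+\gamma\tau\|u\|_1\le2\gamma\rho\|u\|_2+3\gamma\rho^2.$$

If $\|u\|_2>\rho/2$, the right side is at most $8\gamma\rho\|u\|_2\le16\gamma\|u\|_2^2$. Then $\|u\|_1\le8\sqrt s\|u\|_2$, and (4) gives $\Lambda^2\le8+64s/D$, which is false. □

The next lemma describes one exact proximal step, with the level subscript dropped. Part (d) is the key point. The clipped loss may have little curvature, but it has enough in every direction that $Q$ lets through.

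**Lemma 7** (Geometry of one step). *Suppose $\|\mu-\beta^*\|_2\le r\le(3\ell-2)\rho$. Let $\omega_i=1$ for $i\ne i_0$, let $\omega_{i_0}\in[0,1]$, and let $Z=[\beta\ \ V]$ minimize $F$. Define*

$$a_i=\kappa_1\Big(e_i+\frac{Z^\top x_i-y_ie_0}t\Big),\qquad b_j=\kappa_{1/p}(Z_j/\tau),$$

$$H=\frac1m\sum_{i\in I}\omega_ia_ix_ix_i^\top+\gamma\operatorname{diag}(1+b_j).$$

*Then:*

(a) $\|Z-Z^*\|_F\le r+2\rho$;

(b) $\sum_j(1+b_j)^{-1}\le D$;

(c) $\nabla^2F(Z)[W,W]\ge\frac1{4\ell}\|H^{1/2}W\|_F^2$ *for every matrix $W$*;

(d) $H\succeq\gamma\Lambda^2Q(V)$.

*Proof.* *Parts (a) and (b).* Put $\Delta=Z-Z^*$ and $c_j=(p^{-2}+\|Z_j\|_2^2/\tau^2)^{1/2}$. We bound from below each contribution to $0=\langle\nabla F(Z),\Delta\rangle$.

- The data term is convex and nonnegative, and its value at $Z^*$ is at most $\gamma\rho^2$ by (3). It contributes at least $-\gamma\rho^2$.
- The penalty gradient in row $j$ is $\gamma b_jZ_j$, of norm at most $\gamma\tau$. The rows in $S^*$ together contribute at least $-\gamma\rho\|\Delta\|_F$.
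- A row $j\notin S^*$ contributes $\gamma b_j\|Z_j\|_2^2\ge\gamma\tau^2(c_j-1/p)/4$.
- The last term of (2) contributes at least $\gamma(\|\Delta\|_F^2-r\|\Delta\|_F)$.

Since $\tau\le\rho$, it follows that

$$\|\Delta\|_F^2+\frac{\tau^2}4\sum_{j\notin S^*}c_j\le(r+\rho)\|\Delta\|_F+\frac54\rho^2.$$

This implies (a). It also gives $\tau^2\sum_{j\notin S^*}c_j\le(r+\rho)^2+5\rho^2$. As $1/b_j\le4c_j$, the sum in (b) is at most $s+4s(9\ell^2+5)\le D$.

*Part (c).* Consider the value of $c$ at which $a_i$ is evaluated. If $c\le e^\ell$, the Hessian of $B_i$ is at least $a_i/(4\ell)$ by Lemma 5. Otherwise $a_i\le e^{-\ell}$. Records of the second kind contribute at most $(npe^{-\ell}/m)I_p\preceq\gamma I_p$ to $H$ in total. It therefore suffices to check that

$$I_{n+1}+\nabla^2h_{1/p}(Z_j/\tau)\succeq\frac{2+b_j}{4\ell}I_{n+1}.$$

For $c_j\le1$ this follows from Lemma 5. For $c_j>1$ it follows from $b_j\le1$.

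*Part (d).* Let $\bar a=\kappa_1(e_i)=f(\sqrt2)/\sqrt2$, so that $\bar a^2\ge1/8$ and $\bar a\le1/2$. For $i\in I$, column $i$ of the equation $\nabla F(Z)=0$ reads

$$HV_{\cdot i}=\frac tm\,\omega_i(\bar a-a_i)x_i.$$

The other columns of $V$ vanish. Hence

$$H^{-1}AH^{-1}=\frac m{t^2}VV^\top,\qquad\text{where }A=\frac1m\sum_{i\in I}\omega_i^2(\bar a-a_i)^2x_ix_i^\top.$$

We have $a_i+(\bar a-a_i)^2\ge\bar a^2\ge1/8$. By (b) and Cauchy–Schwarz, $\sum_j(1+b_j)u_j^2\ge\|u\|_1^2/D$. Condition (4) now gives $H+A\succeq\gamma\Lambda^2I_p$.

Apply $I_p\preceq(I_p+M)^{-1}+M$ with $M=H^{-1/2}AH^{-1/2}\succeq0$. This yields

$$H^{-1}\preceq(H+A)^{-1}+H^{-1}AH^{-1}\preceq\frac1{\gamma\Lambda^2}\Big(I_p+\frac{VV^\top}{\chi^2}\Big).$$

Inverting proves (d). □

We can now show that one level halves the influence of a record.

**Lemma 8** (Sensitivity halving). *Suppose $\|\mu-\mu'\|_2\le d$, and both centers lie within $r\le(3\ell-2)\rho$ of $\beta^*$. Let $\hat Z$ and $\hat Z'$ be computed from $(I,\mu)$ and $(I',\mu')$. Then*

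$$\|\hat Z-Z^*\|_F\le4\ell\rho,\qquad\|\hat\beta-\hat\beta'\|_2\le9\ell d.$$

*Draw $v=\hat\beta+\nu g$, and update both centers using this same $v$. With probability at least $1-2e^{-\ell}$, the new centers are within $d/2$ of each other and within $r+3\rho$ of $\beta^*$.*

*Proof.* The first bound follows from Lemmas 5 and 7(a).

For $\omega\in[0,1]$, let $Z(\omega)$ minimize $F$ with $\omega_{i_0}=\omega$ and center $\omega\mu+(1-\omega)\mu'$. By the implicit function theorem, this path is continuously differentiable. Lemma 7 applies along all of it.

Differentiate $\nabla F=0$ in $\omega$ and take the inner product with $\dot Z$. By Lemma 7(c) and $\|\nabla B_{i_0}\|_2\le2$,

$$\frac1{4\ell}\|H^{1/2}\dot Z\|_F^2\le\gamma d\|\dot\beta\|_2+\frac{2t}m\|\dot Z^\top x_{i_0}\|_2.$$

We have $H\succeq\gamma I_p$. Bounded entries and Lemma 7(b) give $x_{i_0}^\top H^{-1}x_{i_0}\le D/\gamma$. By the choice of $t$, the right side is thus at most $2\sqrt\gamma\,d\,\|H^{1/2}\dot Z\|_F$. So $\|H^{1/2}\dot Z\|_F\le8\ell\sqrt\gamma\,d$. Together with Lemma 7(d) and $Q^2\preceq Q$, this gives

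$$\|\dot Z\|_F\le8\ell d,\qquad\|Q(V)\dot\beta\|_2\le\frac{8\ell d}\Lambda=\frac d8.$$

Extend the path by straight segments to $\hat Z'$ and $\hat Z$. Each segment has length at most $d/16$. Along the extended path,

$$\int\|\dot Z\|_F\le9\ell d,\qquad\int\|Q\dot\beta\|_2\le\frac d4.\tag{5}$$

In particular, $\|\hat\beta-\hat\beta'\|_2\le9\ell d$.

Next, $\dot Q=-Q(\dot VV^\top+V\dot V^\top)Q/\chi^2$ and $\|QV\|_{\rm op}\le\chi/2$. Therefore $\int\|\dot Q\|_F\le9\ell d/\chi$. At fixed $v$, the update $v-Q(v-\beta)$ has derivative

$$Q\dot\beta-\dot Q\,(\nu g+\hat\beta-\beta).$$

The path does not depend on $g$. By (5), Lemma 3 and (1), with probability at least $1-e^{-\ell}$ the distance between the new centers is at most

$$\frac d4+\frac{9\ell d}\chi\big(2\sqrt\ell\,\nu+9\ell d\big)\le\frac d4+\frac{27\ell^{3/2}\nu}\chi\,d\le\frac d2.$$

Finally, the new center for $I$ is $\hat\beta+\nu(I_p-Q(\hat V))g$. We have $\|I_p-Q(\hat V)\|_F\le\|\hat V\|_F/(2\chi)\le2\ell\rho/\chi$. By Lemma 3 and (1), the added vector has norm at most $\rho/27$ with probability at least $1-e^{-\ell}$. Since $d\le\rho$, both new centers are within $r+2\rho+\rho/16+\rho/27+\rho/2\le r+3\rho$ of $\beta^*$. □

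**Theorem 9** (Accuracy and deletion loss for Algorithm 1). *Let $I$ be regular and $v\sim P_I$. With probability at least $1-n(2\ell+2)e^{-\ell}$,*

$$\|v_{\ell-1}-\beta^*\|_2\le5\ell\rho\qquad\text{and}\qquad P_I(v)\le e\,P_{I\setminus\{i\}}(v)\quad\text{for all }i\in I.$$

*Proof.* Fix $i_0$ and replay $v$ on $I'$, marking that run by primes. By Lemma 6 and induction using Lemma 8, with probability at least $1-2\ell e^{-\ell}$ the following holds for every $k<\ell$: the centers $\mu_k,\mu_k'$ are within $d_k$ of each other and within $(3k+1)\rho$ of $\beta^*$.

On this event, $u_k=(\hat\beta_k-\hat\beta_k')/\nu_k$ has norm at most $1/(2\ell)$. The log-likelihood ratio is

$$\log\frac{P_I(v)}{P_{I'}(v)}=\sum_{k<\ell}\Big(\langle g_k,u_k\rangle+\frac12\|u_k\|_2^2\Big).$$

Each $u_k$ is determined by $g_0,\dots,g_{k-1}$. So $\sum_k\langle g_k,u_k\rangle\mathbf 1\{\|u_k\|_2\le1/(2\ell)\}$ is sub-Gaussian with variance proxy $1/(4\ell)$. It exceeds $1/\sqrt2$ with probability at most $e^{-\ell}$. Otherwise the log-likelihood ratio is at most $1/\sqrt2+1/(8\ell)\le1$.

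Also $\|\hat\beta_{\ell-1}-\beta^*\|_2\le4\ell\rho$. By Lemma 3, except with probability $e^{-\ell}$,

$$\nu_{\ell-1}\|g_{\ell-1}\|_2\le72\ell^{5/2}2^{-\ell}\sqrt p\,\rho\le\rho.$$

A union bound over $i_0$ completes the proof. □

### 3.2 Differentially Private Stable Recovery

Theorem 9 concerns regular data, and we have no efficient test of regularity. Its likelihood-ratio conclusion, however, can be checked by replaying the transcript. We combine this check with subsampling (Kasiviswanathan et al., 2011) and geometric stopping, a device used for private selection by Liu and Talwar (2019).

A *trial on* $J\subseteq[n]$ draws a uniformly random subset $I\subseteq J$ and a transcript $v\sim P_I$. The trial is *flagged* if $P_I(v)>e\,P_{I\setminus\{i\}}(v)$ for some $i\in I$. Set

$$q=\frac{\varepsilon}{5\ell},\qquad m=\frac{qn}2.$$

---

**Algorithm 2** Private stable recovery with noise bound $\alpha$

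1. Perform $\ell$ independent repetitions of the following.
   - Draw $J$ by keeping each index independently with probability $q$.
   - With probability $1/4$, end the repetition with $\perp$.
   - Otherwise run independent trials on $J$. A flagged trial ends the repetition with $\perp$. An unflagged trial ends it with output $v_{\ell-1}$ with probability $\delta$.
2. Choose an output that is within $10\ell\rho$ of more than $\ell/2$ of the outputs, or choose $0$ if there is none.
3. Return $\hat\beta$, obtained by keeping its $s$ entries of largest magnitude.

---

#### 3.2.1 Main Upper Bound

**Lemma 10** (Privacy). *Algorithm 2 is $(\varepsilon,\delta)$-DP on all datasets.*

*Proof.* Let $\pi_J$ be the probability that a trial on $J$ is flagged. For $E\subseteq\mathbb R^p$, let $U_J(E)$ be the probability that it is unflagged and $v_{\ell-1}\in E$. Fix $i\notin J$ and write $J+i=J\cup\{i\}$.

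With probability $1/2$, a trial on $J+i$ omits $i$ and is then a trial on $J$. If it includes $i$ and is unflagged, its density is at most $e$ times the density without $i$. Therefore

$$\pi_{J+i}\ge\frac{\pi_J}2,\qquad U_{J+i}(E)\le\frac12U_J(E)+\frac e2\big(U_J(E)+\pi_J\big).$$

Summing a geometric series, the sequence of trials ends with an output in $E$ with probability

$$G_J(E)=\frac{\delta\,U_J(E)}{\delta+(1-\delta)\pi_J}.$$

The denominator is at least $\pi_J$, and adding $i$ decreases it by at most a factor of two. Hence $G_{J+i}(E)\le4G_J(E)+3\delta$.

The same inequality holds for the law of a whole repetition given $J$. For events containing $\perp$, it holds because they have probability at least $1/4$.

Now let two datasets differ in record $i$. Let $\mathsf P_0$ be the law of a repetition conditional on $i\notin J$, which is the same for both. On either dataset, the unconditional law $\mathsf P$ satisfies

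$$(1-q)\mathsf P_0(E)\le\mathsf P(E)\le(1+3q)\mathsf P_0(E)+3q\delta.$$

Since $(1+3q)/(1-q)\le e^{5q}$, a repetition is $(\varepsilon/\ell,3q\delta)$-DP. Proposition 1(a) finishes the proof. □

Define $\Gamma=150\ell/\sqrt\gamma$, which is of order $\ell^2/\sqrt\phi$.

**Theorem 11** (High-probability $\ell_2$ error for Algorithm 2). *Suppose $X$ has entries in $[-1,1]$ and satisfies $\mathrm{RE}(\phi,\bar s)$, with*

$$\bar s\ge C_1s\ell^4,\qquad n\ge\frac{C_1s\ell^{14}}{\phi\varepsilon}.$$

*Let $y$ be any vector with $\|y-X\beta^*\|_2\le\alpha\sqrt n$ for an $s$-sparse $\beta^*$. Then, with probability at least $1-e^{-\ell/18}$,*

$$\|\hat\beta-\beta^*\|_2\le\Gamma\alpha.$$

*The expected running time is polynomial in the input size, $\ell$ and $1/\delta$.*

*Proof.* The sample size condition implies (1). Consider one repetition.

We have $\mathbb E\sum_{i\in J}w_i^2\le2m\alpha^2$ and $\gamma\rho^2=25\alpha^2$. By Markov's inequality, (3) holds for $J$, and hence for all its subsets, except with probability $1/25$.

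In each trial, $I$ marginally contains each index independently with probability $m/n$. By Lemma 4 and RE, except with probability $e^{-\ell}$,

$$\frac1{8m}\sum_{i\in I\setminus\{i_0\}}(x_i^\top u)^2\ge\gamma\Lambda^2\|u\|_2^2-\Big(\frac{\gamma\Lambda^2}{\bar s}+\frac{5\ell^3}{8m}\Big)\|u\|_1^2$$

for all $u$ and $i_0$. The bracket is at most $\gamma/D$, by (1) and $\bar s\ge2D\Lambda^2$. So (4) holds.

Draw the stopping coins in advance. They are independent of $J$ and of the trials, and the first success occurs after $1/\delta$ trials on average. By Theorem 9, the probability that $J$ satisfies (3) but one of these trials is flagged or has error above $5\ell\rho$ is at most

$$\delta^{-1}\{1+n(2\ell+2)\}e^{-\ell}\le1/25.$$

A repetition therefore returns a point within $5\ell\rho$ of $\beta^*$ with probability at least $1-1/4-2/25\ge2/3$. By Hoeffding's inequality, more than half of the repetitions do so, except with probability $e^{-\ell/18}$.

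In that case Step 2 finds a point, and that point is within $15\ell\rho$ of $\beta^*$. Replacing it by its best $s$-sparse approximation at most doubles the error, giving $30\ell\rho=\Gamma\alpha$.

The expected number of trials is at most $\ell/\delta$, and each runs or replays Algorithm 1 at most $n+1$ times. □

### 3.3 Differentially Private Estimation at the Statistical Rate

Theorem 11 does not average out random noise. To do so, we first fit a private Huber regression on all records. This fit can be poor on a few rows and far from $\beta^*$, but it is good enough to denoise the labels. Algorithm 2 then recovers the parameter from the denoised labels.

Let $\bar\sigma=\sigma\sqrt{2\ell}$, and let $\mathcal L(\beta)$ be the average Huber loss of the residuals. This loss equals $u^2/2$ for $|u|\le3\bar\sigma$ and continues linearly. Set

$$T=\lceil384s\Gamma^2\rceil,\qquad r_*=C\bar\sigma\Big(\Gamma^2\sqrt{\frac sn}+\frac{\Gamma^3s\ell^{5/2}}{n\varepsilon}\Big),\qquad r_k=\max\{2^{-k}\Gamma\bar\sigma,\ r_*\}.$$

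---

**Algorithm 3** Private Lasso with $K\le\ell$ outer iterations

Each private call uses the budget $(\varepsilon',\delta')=(\varepsilon/(3\ell),\delta/(3\ell))$.

1. Obtain $\beta^{(0)}$ from Algorithm 2 on $(X,y)$ with $\alpha=\bar\sigma$.
2. For $k=0,\dots,K-1$:
   - Run $T$ private Frank–Wolfe steps (Lemma 12) for $\mathcal L$ on the $\ell_1$ ball of radius $R=\sqrt{2s}\,r_k$ around $\beta^{(k)}$. Call the result $\check\beta$.
   - Let $\tilde y_i$ be the point of $[y_i-\bar\sigma,y_i+\bar\sigma]$ nearest to $x_i^\top\check\beta$.
   - Obtain $\beta^{(k+1)}$ from Algorithm 2 on $(X,\tilde y)$ with $\alpha=r_k/(2\Gamma)$.
3. Return $\beta^{(K)}$.

---

#### 3.3.1 Main Upper Bound

The Frank–Wolfe routine is that of Talwar et al. (2015). We record its guarantee in the form we need.

**Lemma 12** (Private Frank–Wolfe). *On any $\ell_1$ ball of radius $R$, there is a $T$-step $(\varepsilon',\delta')$-DP procedure whose output $\check\beta$ lies in the ball. With probability at least $1-Te^{-\ell}$,*

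$$\mathcal L(\check\beta)-\min_{\rm ball}\mathcal L\le\frac{8R^2}T+\xi,\qquad\xi=\frac{C\bar\sigma R\,\ell\sqrt{T\log(1/\delta')}}{n\varepsilon'}.$$

*Proof.* Start at the center. At step $j\ge0$, choose one of the $2p$ vertices by the exponential mechanism, and move toward it with stepsize $\eta_j=2/(j+2)$. The scores are the coordinates of $\pm R\nabla\mathcal L$, which have sensitivity $6\bar\sigma R/n$.

Proposition 1(b) gives privacy. By Proposition 1(c), all selection errors are at most $\xi$ with the stated probability. Since the entries of $X$ are bounded by one, the optimality gaps satisfy

$$\mathrm{gap}_{j+1}\le(1-\eta_j)\,\mathrm{gap}_j+\eta_j\xi+2\eta_j^2R^2.$$

Induction gives $\mathrm{gap}_j\le\xi+8R^2/(j+2)$ for $j\ge1$. □

**Theorem 13** (High-probability $\ell_2$ error for Algorithm 3). *Let $\ell=\lceil2C_0\log(np/\delta)\rceil$. Algorithm 3 is $(\varepsilon,\delta)$-DP on all datasets.*

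*Suppose that $X$ has entries in $[-1,1]$ and satisfies $\mathrm{RE}(\phi,\bar s)$, with*

$$\bar s\ge C_1s\ell^4,\qquad n\ge\frac{3C_1s\ell^{15}}{\phi\varepsilon}.$$

*Let $y=X\beta^*+w$, where $\beta^*$ is any $s$-sparse vector and the $w_i$ are independent with $\mathbb Ee^{\lambda w_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Then, with probability at least $1-\delta$,*

$$\|\beta^{(K)}-\beta^*\|_2\le C\sigma\left[\frac{\ell^{9/2}}\phi\sqrt{\frac sn}+\frac{\ell^9\,s}{\phi^{3/2}\,n\varepsilon}+\frac{\ell^{5/2}}{\sqrt\phi}\,2^{-K}\right].\tag{6}$$

*The expected running time is polynomial in the input size and $1/\delta$.*

*Proof.* Given the earlier private outputs, $\tilde y_i$ depends only on record $i$. Adjacent datasets therefore remain adjacent after relabeling. There are at most $2K+1\le3\ell$ private calls, so Proposition 1(a) gives privacy.

Since $n\ge3\ell$, we have $\ell\ge C_0\log(np/\delta')$. Hence Theorem 11 applies with budget $(\varepsilon',\delta')$. Also $T\le n$, which gives the running time.

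Except with probability $2(n+p)e^{-\ell}$,

$$\|w\|_\infty\le\bar\sigma,\qquad\|X^\top w\|_\infty\le\bar\sigma\sqrt n.$$

Fix such a $w$. We show by induction that $\|\beta^{(k)}-\beta^*\|_2\le r_k$, provided every call succeeds. The case $k=0$ is Theorem 11.

Suppose the bound holds at $k$. Both $\beta^{(k)}$ and $\beta^*$ are $s$-sparse, so $\beta^*$ lies in the Frank–Wolfe ball. Put $u_i=x_i^\top(\check\beta-\beta^*)$. The interval defining $\tilde y_i$ contains $x_i^\top\beta^*$, so

$$|\tilde y_i-x_i^\top\beta^*|\le\min\{|u_i|,2\bar\sigma\}.$$

The Huber loss is convex, and it is quadratic within distance $2\bar\sigma$ of $w_i$. Therefore

$$\mathcal L(\check\beta)-\mathcal L(\beta^*)\ge-\frac1n\sum_iw_iu_i+\frac1{2n}\sum_i\min\{|u_i|,2\bar\sigma\}^2.$$

Combine these two displays with Lemma 12 and $\|\check\beta-\beta^*\|_1\le2R$. This gives

$$\frac1n\|\tilde y-X\beta^*\|_2^2\le\frac{16R^2}T+2\xi+\frac{4R\bar\sigma}{\sqrt n}.$$

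The first term is at most $r_k^2/(12\Gamma^2)$ by the choice of $T$. So is each of the other two, because $r_k\ge r_*$. Thus $\alpha=r_k/(2\Gamma)$ is a valid noise bound, and Theorem 11 gives

$$\|\beta^{(k+1)}-\beta^*\|_2\le r_k/2\le r_{k+1}.$$

The total failure probability is at most

$$2(n+p)e^{-\ell}+\ell Te^{-\ell}+(\ell+1)e^{-\ell/18}\le\delta.$$

Substituting $\Gamma$ and $\bar\sigma$ into $r_K$ gives (6). □

The three terms in (6) are the statistical error, the cost of privacy and the iteration residual. The residual is dominated by the first term once $K\ge\frac12\log_2n$. Up to logarithms, so is the cost of privacy once $n\ge s/(\phi\varepsilon^2)$.

## 4 Minimax Lower Bound

We use the standard coupling form of Assouad's method (see Acharya et al., 2021) on a design in which each of $s$ orthogonal directions is seen by few rows.

**Theorem 14** (Lower bound). *Let $s$ be a power of two, let $k=\phi n/s$ be a positive integer, and let $\delta\le\varepsilon$. There is a design with $p=s$, entries in $\{0,\pm1\}$ and $X^\top X/n=\phi I_s$ with the following property. For $\mathcal N(0,\sigma^2)$ noise and every $(\varepsilon,\delta)$-DP estimator, there is a $\beta^*$ such that, with probability at least $1/7$,*

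$$\|\hat\beta-\beta^*\|_2\ge\frac\sigma{16}\max\Big\{\sqrt{\frac s{\phi n}},\ \frac s{\phi n\varepsilon}\Big\}.$$

*If $n\le s/(4\phi\varepsilon)$, the right side can be replaced by any finite number, even when $\sigma=0$.*

*Proof.* Stack $k$ copies of an $s\times s$ Hadamard matrix $M$, and fill the remaining rows with zeros. Draw $\theta=M\beta^*$ uniformly from $\{0,a\}^s$. Changing one coordinate of $\theta$ shifts $k$ labels by $a$. The total variation distance between the two data distributions is at most $\sqrt k\,a/(2\sigma)$.

These two distributions can also be coupled so that at most $k\min\{1,a/(2\sigma)\}$ records differ on average. On adjacent datasets, the output laws are within total variation distance $\varepsilon+\delta\le2\varepsilon$. The two output laws are therefore within distance $1/2$ when

$$a=\sigma\max\{k^{-1/2},\ 1/(2k\varepsilon)\}.$$

If $k\varepsilon\le1/4$, this holds for every $a$.

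Let $\hat\theta$ be the projection of $M\hat\beta$ onto $[0,a]^s$, and put $Y=\|\hat\theta-\theta\|_1/s$. The two-point testing bound in each coordinate gives $\mathbb EY\ge a/4$. Since $Y\le a$, we have $\Pr(Y\ge a/8)\ge1/7$. Finally,

$$\|\hat\beta-\beta^*\|_2=\|M\hat\beta-\theta\|_2/\sqrt s\ge Y.\qquad\square$$

## 5 Conclusion

For designs with bounded entries, a one-sided RE condition is enough to recover the Lasso's guarantee, up to logarithms, while protecting entire records. Random rows, upper eigenvalue bounds, and bounds on the coefficients or labels can all be dropped. Up to logarithms, the required sample size is $s/(\phi\varepsilon)$, and for constant $\phi$ the minimax error is $\sigma(\sqrt{s/n}+s/(n\varepsilon))$. Theorem 11 also gives a private version of stable recovery in compressed sensing, with arbitrary noise.

### 5.1 Limitations and future work

The results are theoretical. The constants and logarithmic powers are large, and we make no claim of practical efficiency. The running time is polynomial in $1/\delta$, which covers the usual choice $\delta=n^{-O(1)}$ but not exponentially small $\delta$.

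The RE condition is required at a sparsity level exceeding $s$ by a polylogarithmic factor. A further factor $1/\phi$ is needed when it is derived from sparse eigenvalues through Lemma 2. The algorithm takes bounds on $s$, $\phi$ and $\sigma$ as inputs, although its privacy does not depend on their validity.

Both leading terms in (6) exceed the lower bound by $\phi^{-1/2}$. For the statistical term, the usual nonprivate Lasso bound has the same gap. Whether it can be removed from the privacy term remains open.
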